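# A Short Proof of Stochastic Dynamic Stability for a Quadratic Mechanism with Non-expansive Best Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garjani, Shokri and Kebriaei study a resource allocation mechanism with quadratic payments, in which agents learn by sampled proximal best responses with a Krasnoselskij step. Their main theorem asserts mean-square convergence to the Nash equilibrium (NE). It assumes compact convex strategy sets, strongly concave valuations, a non-expansive best-response map, a bound on the sampling error, and geometrically growing sample sizes. We give a short proof under these hypotheses, based on one scalar recursion for the distance to the equilibrium set. If the NE is unique, as their statement presupposes, the proof needs only that the mean-square sampling error tends to zero. If it is not unique, their hypotheses still give mean-square convergence to a possibly random NE. We also prove the sampling error bound for concave samples with bounded gradient variance, and show that bounded variance alone does not imply it.

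*Key words:* Mechanism design, Nash equilibrium, proximal best response, Krasnoselskij iteration, mean-square convergence.

## 1 Introduction

When a network shares limited resources among agents with private preferences, its manager cannot compute the best allocation directly. An incentive mechanism uses payments to create a game whose equilibria produce that allocation. The agents must then be able to learn an equilibrium, even if they observe their own satisfaction only through random samples. This property is called stochastic dynamic stability.

Garjani, Shokri and Kebriaei [7] propose a quadratic payment function and a variable sample-size proximal best-response (VS-PBR) algorithm with a Krasnoselskij step. Their main result, [7, Theorem 3], is the mean-square convergence of this algorithm when the best-response map $T$ is non-expansive and the sampling error decays geometrically. The VS-PBR scheme is due to Lei and Shanbhag [11], who assume that $T$ is a contraction.

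For non-expansive maps, the usual proofs first show that the residual $\|s^i-T(s^i)\|$ vanishes and then deduce convergence of the iterates. This route is taken for summable deterministic errors in [1,3], for random errors in [5, Corollary 2.7], and in [7]. Recent work treats mini-batches [8] and rates for the residual [4]. The general results among these apply without compactness, which the present problem provides.

The closest result on vanishing errors is that of Censor, Zaknoon and Zaslavski [2, Theorem 5.5]. For a non-expansive map with relatively compact range whose exact orbits converge, they show that orbits with vanishing deterministic errors approach the fixed-point set. The corresponding principle in control theory is the converging-input converging-state property [12]. Table 1 compares the arguments.

**Table 1.** Routes to convergence of the inexact Krasnoselskij iteration.

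| Study | Errors | Steps of the proof |
|---|---|---|
| [7] | random, geometric | expansion of squared norms, telescoping, Hölder's inequality, vanishing residual, appeal to uniqueness |
| [5] | random, summable | Robbins–Siegmund theorem, quasi-Fejér monotonicity, vanishing residual, cluster points |
| [1,3], applied pathwise | summable | vanishing residual, quasi-Fejér monotonicity, cluster points, dominated convergence |
| [2] | deterministic, vanishing | convergence of exact orbits (assumed), its uniformity, comparison of orbits over blocks of steps |
| This paper | random, vanishing (summable for a limit point among several NE) | one scalar recursion, and a triangle inequality if there are several NE |

Our starting point is the observation of Krasnoselskij [9] and Edelstein [6] that an averaged step moves a non-fixed point strictly closer to every fixed point. A familiar compactness argument makes this gain uniform away from the equilibria. We write the gain as an *affine* inequality valid on the whole strategy set, so that it passes directly to mean-square norms. The proof then ends as it would for a contraction. The contributions are as follows.

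- **A short convergence proof.** Theorem 1 contains [7, Theorem 3]. Its proof uses no residual estimate, martingale theorem or cluster-point argument, and it does not use convergence of the exact iteration.
- **The sampling error.** The theorem in [7] takes the error bound of [7, Lemma 1] as a hypothesis. We prove that bound directly for concave samples with bounded gradient variance. For nonconcave samples with an integrable envelope, we show that the error vanishes as the sample size grows. Bounded gradient variance alone does not suffice (Example 3).
- **The equilibria.** If the price cap admits a Lagrange multiplier, we identify all equilibria without the linear matrix inequalities of [7]. The equilibrium allocation is then unique, but the price need not be (Example 1).

## 2 Problem Formulation

### 2.1 Resource allocation network

There are $N\ge2$ agents, indexed by $n\in\mathcal N$, and $K$ resources with capacities $c\in\mathbb R^K_{\ge0}$. Agent $n$ requests $x_n\in\mathcal X_n\subset\mathbb R^K_{\ge0}$. Its satisfaction $\psi_n(x_n;\xi_n)$ is continuous in $x_n$ and measurable in the random vector $\xi_n$. Its valuation is $V_n(x_n):=\mathbb E[\psi_n(x_n;\xi_n)]$. With $\mathcal X:=\prod_n\mathcal X_n$, the manager's problem is

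$$\max_{x\in\mathcal X}\ \sum_n V_n(x_n)\quad\text{s.t.}\quad g(x):=\sum_n x_n-c\le0. \tag{1}$$

The following two assumptions of [7] hold throughout. The norm $\|\cdot\|$ is Euclidean.

**Assumption 1.** Every $\mathcal X_n$ is nonempty, compact and convex.

**Assumption 2.** Every $V_n$ is twice differentiable and $\alpha$-strongly concave, with $\alpha>0$ and $V_n(0)=0$.

### 2.2 Incentive mechanism design problem

Agent $n$ also proposes a price $p_n$ in the box $\mathcal P:=\prod_k[0,P^k_{\max}]$, as in [7, Assumption 4]. Its message is $s_n=(x_n,p_n)\in\mathcal S_n:=\mathcal X_n\times\mathcal P$. The set $\mathcal S:=\prod_n\mathcal S_n$ is compact and convex.

Write $\bar p:=\sum_m p_m$, $\bar p_{-n}:=\bar p-p_n$ and $y_n:=x_n-c/N$. Agent $n$ receives $x_n$ and pays

$$t_n(s)=\alpha\left[\frac{\|p_n\|^2}{2}-\frac{p_n^\top(\bar p_{-n}+g(x))}{N-1}+\frac{N\,\bar p_{-n}^\top y_n}{(N-1)^2}+\sum_{m\ne n}\left(\frac{\|p_m\|^2}{2(N-1)}+\gamma\,p_m^\top y_m\right)\right]. \tag{2}$$

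The choice $\gamma=-1/(N-1)^2$ gives the payment function [7, (24)]. The last sum does not involve $s_n$, so $\gamma$ affects neither the equilibria nor the algorithm.

The utility of agent $n$ is $U_n(s):=V_n(x_n)-t_n(s)$.

**Definition 1.** A profile $s\in\mathcal S$ is a NE if each $s_n$ maximizes $U_n(\cdot,s_{-n})$ on $\mathcal S_n$. The set of NE is denoted by $\mathcal E$.

Each $U_n$ is concave in $s_n$. Indeed, up to terms affine in $s_n$, the function $-U_n$ equals

$$\Big(-V_n(x_n)-\frac\alpha2\|x_n\|^2\Big)+\frac\alpha2\Big(\|x_n\|^2-\frac{2\,p_n^\top x_n}{N-1}+\|p_n\|^2\Big),$$

and both summands are convex. Equilibria are therefore characterized by the agents' first-order conditions.

## 3 Properties of the payment function

This section identifies the equilibria and their payments. The convergence proof in Section 4 does not depend on it.

### 3.1 Nash implementation

Let $L(x,\lambda):=\sum_nV_n(x_n)-\lambda^\top g(x)$. If (1) is feasible, it has a unique solution $x^o$. A *multiplier* is a vector $\lambda\ge0$ such that $x^o$ maximizes $L(\cdot,\lambda)$ on $\mathcal X$ and $\lambda^\top g(x^o)=0$. The hypothesis below says that the price cap is large enough, as intended in [7, Remark 4].

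**Proposition 1.** *Suppose (1) is feasible and has a multiplier $\lambda^o\in\alpha\mathcal P$. Then $s$ is a NE if and only if $x=x^o$ and $p_1=\dots=p_N=\lambda/\alpha$ for a multiplier $\lambda\in\alpha\mathcal P$.*

**Proof.** From (2),

$$\nabla_{p_n}t_n=\frac{\alpha N}{N-1}\Big(p_n-\frac{\bar p+g(x)}{N}\Big).$$

The first-order condition for $p_n$ says that $p_n$ is the projection of $(\bar p+g(x))/N$ onto $\mathcal P$. Hence all prices agree at a NE.

At a common price $\lambda/\alpha$, we have $\nabla_{x_n}t_n=\lambda$ and $\nabla_{p_n}t_n=-\alpha g(x)/(N-1)$. The first-order conditions then say exactly that $(x,\lambda)$ is a saddle point of $L$ on $\mathcal X\times\alpha\mathcal P$.

Every multiplier in $\alpha\mathcal P$ forms such a saddle point with $x^o$. Conversely, any saddle point $(x,\lambda)$ satisfies

$$L(x^o,\lambda^o)\le L(x^o,\lambda)\le L(x,\lambda)\le L(x,\lambda^o)\le L(x^o,\lambda^o),$$

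so equality holds throughout. The last equality and strict concavity give $x=x^o$. The first gives $\lambda^\top g(x^o)=0$, so $\lambda$ is a multiplier. $\square$

### 3.2 Budget balance and individual rationality

**Proposition 2.** *Under the hypothesis of Proposition 1, $\sum_nt_n=0$ at every NE. If moreover $\gamma=1/(N-1)$ and $0\in\mathcal X_n$, then $U_n\ge0$ at every NE.*

**Proof.** Substituting $p_m=\lambda/\alpha$ and $\lambda^\top\sum_my_m=\lambda^\top g(x^o)=0$ into (2) gives

$$t_n=\Big(\frac N{N-1}-\gamma\Big)\lambda^\top y_n. \tag{3}$$

These payments sum to zero. For $\gamma=1/(N-1)$,

$$U_n=\big[V_n(x_n^o)-\lambda^\top x_n^o\big]+\lambda^\top c/N.$$

The bracket is at least $V_n(0)=0$, and the last term is nonnegative. $\square$

## 4 Stochastic Dynamic Stability

Fix $\mu>0$ and $\tau\in(0,1)$. The proximal best response of agent $n$ is

$$T_n(s):=\arg\min_{z\in\mathcal S_n}f_n(z;s),\qquad f_n(z;s):=-U_n(z,s_{-n})+\frac\mu2\|z-s_n\|^2 .$$

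It is well defined because $f_n(\cdot;s)$ is $\mu$-strongly convex. It depends on the other agents only through the sum of their messages. Put

$$T:=(T_1,\dots,T_N),\qquad F(s):=(1-\tau)s+\tau T(s).$$

The proximal term has zero gradient at $z=s_n$. Hence $T_n(s)=s_n$ is equivalent to the first-order condition of agent $n$, and we recover the standard fact that $\mathcal E$ is the fixed-point set of $T$.

The next two assumptions are Assumptions 3(ii) and 5 of [7]. The Lipschitz condition in [7, Assumption 3(i)] is not needed.

**Assumption 3.** Each $\psi_n(\cdot;\xi_n)$ is differentiable, and $\mathbb E\|\nabla\psi_n(x_n;\xi_n)-\nabla V_n(x_n)\|^2\le\kappa_n^2$ for all $x_n\in\mathcal X_n$.

**Assumption 4.** $\|T(s)-T(s')\|\le\|s-s'\|$ for all $s,s'\in\mathcal S$.

Under Assumption 4, $T$ is a continuous self-map of a compact convex set. Thus $\mathcal E$ is compact, and it is nonempty by Brouwer's theorem.

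> **Algorithm 1** (VS-PBR with Krasnoselskij step [7]). Choose $s^0\in\mathcal S$. At iteration $i=0,1,\dots$, the manager announces $\sum_ns_n^i$, and each agent $n$ does the following.
>
> 1. Draw $Q_i$ i.i.d. copies $\xi_{n,i}^q$ of $\xi_n$, independent of the past, and set $\widehat V_n:=Q_i^{-1}\sum_q\psi_n(\cdot;\xi^q_{n,i})$.
> 2. Let $\hat f_n$ be $f_n(\cdot;s^i)$ with $\widehat V_n$ in place of $V_n$. Choose, measurably, a minimizer $\widehat T_n(s^i)$ of $\hat f_n$ on $\mathcal S_n$.
> 3. Set $s_n^{i+1}:=(1-\tau)s_n^i+\tau\widehat T_n(s^i)$.

The iterates stay in $\mathcal S$. Define the sampling error and its root mean square by

$$e_i:=\|s^{i+1}-F(s^i)\|=\tau\|\widehat T(s^i)-T(s^i)\|,\qquad \delta_i:=(\mathbb E\,e_i^2)^{1/2}.$$

Theorem 3 of [7] assumes the conclusion of [7, Lemma 1] and prescribes the sample sizes. With the constant $C_b>0$ defined there and $\eta\in(0,1)$, these hypotheses give

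$$\mathbb E\|\widehat T_n(s^i)-T_n(s^i)\|^2\le\frac{C_b}{Q_i}\quad(n\in\mathcal N),\qquad Q_i=\big\lceil C_b\,\eta^{-2(i+1)}\big\rceil. \tag{4}$$

The following lemma uses standard perturbation estimates to verify such error conditions. It is not used in the proof of Theorem 1.

**Lemma 1.**

*(a) If Assumption 3 holds and every $\psi_n(\cdot;\xi_n)$ is concave, then $\mathbb E\|\widehat T_n(s^i)-T_n(s^i)\|^2\le\kappa_n^2/(\mu^2Q_i)$.*

*(b) If $\mathbb E\max_{\mathcal X_n}|\psi_n(\cdot;\xi_n)|<\infty$ for every $n$ and $Q_i\to\infty$, then $\delta_i\to0$.*

**Proof.** Write $f=f_n(\cdot;s^i)$, $\hat f=\hat f_n$, $z=T_n(s^i)$ and $\hat z=\widehat T_n(s^i)$.

(a) Strong convexity of $\hat f$ and the optimality conditions at $z$ and $\hat z$ give

$$\mu\|\hat z-z\|^2\le\big(\nabla\hat f(\hat z)-\nabla\hat f(z)\big)^\top(\hat z-z)\le\big(\nabla f(z)-\nabla\hat f(z)\big)^\top(\hat z-z). \tag{5}$$

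Hence $\mu\|\hat z-z\|\le\|\nabla\widehat V_n(v)-\nabla V_n(v)\|$, where $v$ is the allocation part of $z$. Here we may take gradients within the affine hull of $\mathcal X_n$, which preserves Assumption 3.

These sample gradients are unbiased. Indeed, by concavity the difference quotients of $\psi_n$ along a segment of $\mathcal X_n$ lie between its derivatives at the two endpoints. Those derivatives are integrable, so we may differentiate under the expectation.

Given $s^i$, the point $v$ is fixed. Thus $\nabla\widehat V_n(v)-\nabla V_n(v)$ is an average of $Q_i$ independent centered vectors, and its mean square is at most $\kappa_n^2/Q_i$.

(b) Strong convexity of $f$ and $\hat f(\hat z)\le\hat f(z)$ give

$$\frac\mu2\|\hat z-z\|^2\le f(\hat z)-f(z)\le2\max_{\mathcal X_n}|\widehat V_n-V_n|.$$

In a separable Banach space, averages of i.i.d. vectors with integrable norm converge almost surely to their mean [10, Corollary 7.10]. They are uniformly integrable, so they also converge in $L^1$. Applied in $C(\mathcal X_n)$, this shows that the expectation of the right side tends to zero. $\square$

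**Remark 1.** The constant in [7, Lemma 1] is $\kappa_n^2(C_b^n)^2$, where $C_b^n=\mu/(R(R-\ell))$, $R=\sqrt{\mu^2+\ell^2}$, and $\ell$ is a Lipschitz constant. Since $C_b^n=(1+\ell/R)/\mu\ge1/\mu$, part (a) implies that bound for concave samples. This covers the electric vehicle model of [7].

We now prove the main result. Let $d(s):=\min_{z\in\mathcal E}\|s-z\|$.

**Theorem 1.** *Suppose Assumptions 1, 2 and 4 hold, and let $(s^i)$ be generated by Algorithm 1.*

*(i) If $\delta_i\to0$, then $\mathbb E[d(s^i)^2]\to0$. In particular, if the NE $s^*$ is unique, then $\mathbb E\|s^i-s^*\|^2\to0$.*

*(ii) If $\sum_i\delta_i<\infty$, then $s^i$ converges in mean square to a random vector with values in $\mathcal E$.*

*Both conclusions hold under (4), and hence under the hypotheses of [7, Theorem 3].*

**Proof.** (i) Let $s\in\mathcal S\setminus\mathcal E$, and let $z$ be a nearest equilibrium. By Assumption 4, $s$ and $T(s)$ are two distinct points of the closed ball with center $z$ and radius $d(s)$. The point $F(s)$ lies strictly between them, hence in the open ball. Therefore $d(F(s))<d(s)$. On $\mathcal E$, both distances are zero.

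Fix $\varepsilon>0$. On the compact set $\{s\in\mathcal S:d(s)\ge\varepsilon\}$, the continuous ratio $d(F(s))/d(s)$ is at most some $\rho\in[0,1)$. At all other points, $d(F(s))\le d(s)<\varepsilon$. In both cases,

$$d(F(s))\le\rho\,d(s)+(1-\rho)\varepsilon. \tag{6}$$

Put $r_i:=(\mathbb E[d(s^i)^2])^{1/2}$. Since $d(s^{i+1})\le d(F(s^i))+e_i$, inequality (6) and the triangle inequality in $L^2$ give

$$r_{i+1}\le\rho\,r_i+(1-\rho)\varepsilon+\delta_i .$$

The number $r:=\limsup r_i$ is finite because $\mathcal S$ is bounded. It satisfies $r\le\rho r+(1-\rho)\varepsilon$, so $r\le\varepsilon$. As $\varepsilon$ was arbitrary, $r_i\to0$.

(ii) We use the standard Cauchy estimate for quasi-Fejér sequences (cf. [3]). Let $z$ be an equilibrium nearest to $s^i$. Since $F$ is non-expansive and fixes $z$, step $l$ increases the distance to $z$ by at most $e_l$. Thus, for $j>i$,

$$\|s^j-s^i\|\le\|s^j-z\|+\|z-s^i\|\le2d(s^i)+\sum_{l=i}^{j-1}e_l .$$

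The $L^2$ norm of the right side is at most $2r_i+\sum_{l\ge i}\delta_l$, which tends to zero. So $(s^i)$ is Cauchy in $L^2$, and by (i) its limit lies in $\mathcal E$ almost surely.

Finally, (4) gives $\delta_i\le\tau\sqrt N\,\eta^{i+1}$, which is summable. $\square$

Consequently, under Assumption 4 and either set of conditions on $\psi_n$ in Lemma 1, conclusion (i) holds for *any* sample sizes $Q_i\to\infty$. If the hypothesis of Proposition 1 also holds, then $\|x^i-x^o\|\le d(s^i)$. The allocations then converge in mean square to the social optimum, whether or not the equilibrium price is unique.

**Remark 2.** The initialization in [7] also allows $s^0\notin\mathcal S$, and Theorem 1 extends to this case. Choose $w\in\mathcal S$ and set $\tilde s^i:=s^i-(1-\tau)^i(s^0-w)$. Then $\tilde s^0=w$ and

$$\tilde s^{i+1}=(1-\tau)\tilde s^i+\tau\widehat T(s^i)\in\mathcal S.$$

The profile $s$ enters $\nabla_zf_n(z;s)$ through a fixed linear term. Applying (5) to two exact objectives therefore shows that $T$ is Lipschitz on $\mathbb R^{2KN}$. Hence $\|\tilde s^{i+1}-F(\tilde s^i)\|\le e_i+O((1-\tau)^i)$, with a deterministic constant. The proof above applies to $(\tilde s^i)$, and $s^i-\tilde s^i\to0$ deterministically.

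## 5 Examples

Three examples explain where our statements differ from those of [7].

**Example 1 (the NE need not be unique).** Let $\mathcal X_n=\{0\}$, $c=0$ and $P^k_{\max}>0$, with no noise. Then $T$ acts on prices by

$$p_n\mapsto\frac{\mu p_n+\alpha\bar p_{-n}/(N-1)}{\mu+\alpha}.$$

This map is given by a symmetric stochastic matrix, so Assumption 4 holds. Every common price in $\mathcal P$ is a NE. This is why Theorem 1 includes part (ii).

In [7], uniqueness is deduced from the matrix inequality [7, (5)(ii)], which the payment (2) does not satisfy. The relevant quadratic form vanishes on every vector with zero allocations and equal prices.

**Example 2 (the choice of $\gamma$).** Let $N=2$, $K=\alpha=c=1$, $\mathcal X_n=[0,2]$ and $\mathcal P=[0,3]$. Take $V_1(x)=3x-x^2/2$ and $V_2(x)=-x^2/2$. Then $x^o=(1,0)$, with multiplier $2$. For the value $\gamma=-1$ used in [7], equation (3) gives $t_1=3$, so $U_1=-1/2$ and individual rationality fails. The value of $\gamma$ in Proposition 2 restores it without changing the algorithm.

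**Example 3 (the error hypothesis cannot be dropped).** Let $N=2$, $K=3$, $\alpha=\mu=1$, $\mathcal X_n=\mathcal P=[0,1]^3$ and $c=3\cdot\mathbf 1$, where $\mathbf 1=(1,1,1)$. Take $V_n(x)=-\|x\|^2/2-\mathbf 1^\top x$. For every $s\in\mathcal S$,

$$\nabla_zf_1(0;s)=(\mathbf 1+2p_2-x_1,\ c-x_2-p_1-p_2)\ge0,$$

and likewise for agent 2. Hence $T\equiv0$, Assumption 4 holds, and the unique NE is $0$.

Let $\varphi$ be smooth, with $\varphi(0)=1$ and support in the ball of radius $1/4$ about $0$. Let $\xi=(\sigma,h,u)$ have independent components: $\sigma$ is a uniform sign, $\mathbb P(h\ge t)=1/t$ for $t\ge1$, and $u$ is uniform on $[1/2,1]^3$. Define

$$\psi_n(x;\xi):=V_n(x)+\sigma h\,\varphi\big(h^2(x-u)\big).$$

Integrating first over $u$, whose density is $8$, gives

$$\mathbb E|\psi_n-V_n|\le8\int|\varphi|,\qquad \mathbb E\|\nabla\psi_n-\nabla V_n\|^2\le8\int\|\nabla\varphi\|^2$$

at every $x$. The noise is centered by symmetry, so Assumptions 1–4 all hold. The gradient $\nabla V_n$ is also Lipschitz.

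Choose $B\ge1$ larger than $\max f_1(\cdot;s)-\min f_1(\cdot;s)$ for all $s\in\mathcal S$. Among $Q$ samples of agent 1, some height is at least $BQ$ with probability

$$1-\big(1-1/(BQ)\big)^Q\ge1-e^{-1/B}.$$

Condition on all heights and centers, and take the first such sample, with center $u$. With probability at least $1/4$, its sign is positive and the other noise terms have a nonnegative sum at $u$. In that event,

$$\hat f_1(u,0)\le f_1((u,0);s^i)-B<\min f_1(\cdot;s^i).$$

But $\hat f_1=f_1(\cdot;s^i)$ wherever the first allocation coordinate is below $1/4$. That coordinate of $\widehat T_1(s^i)$ is therefore at least $1/4$, and $\|s^{i+1}\|\ge\tau/4$. It follows that

$$\mathbb E\|s^{i+1}\|^2\ge\frac{\tau^2}{64}\big(1-e^{-1/B}\big)\quad\text{for all }i,$$

whatever the sample sizes. The algorithm does not converge to the NE in mean square, so $\delta_i\not\to0$ by Theorem 1. Thus the bound of [7, Lemma 1] does not follow from the assumptions stated there. It must be assumed, as it is in [7, Theorem 3], or derived from a further condition such as that of Lemma 1(a).

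## 6 Conclusion

For a non-expansive best-response map on a compact convex strategy set, mean-square stability follows from the single inequality (6). Vanishing sampling errors give convergence to the equilibrium set, and hence to the NE when it is unique. Summable errors, including those assumed in [7], give convergence to a possibly random NE without uniqueness.

Non-expansiveness of $T$ remains a hypothesis, as it is in [7]. A natural next question is which payment functions guarantee it for all strongly concave valuations.
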